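# Constructing Convex Approximation Sets in Multiobjective Knapsack Problems: A Direct-Sum Lower Bound and a Faster Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** General methods for constructing convex approximation sets solve many weighted sum problems one after another. Counting these calls does not show whether an algorithm with full access to the instance could share work between them. We study this question for the 0-1 knapsack problem with $n$ items and a fixed number $d\ge2$ of objectives.

We show that computing a $(1+\varepsilon)$-convex approximation set is at least as hard as deciding $\Theta(\varepsilon^{-(d-1)/2})$ unrelated instances of length $\Theta(1/\varepsilon)$ of the decision version of $(\min,+)$-convolution. This holds even if at most three items fit into the knapsack, and for such instances we also give a converse reduction. For arbitrary instances and every fixed $\eta>0$, we give a randomized algorithm with running time $\tilde O(n+\varepsilon^{-(d+3)/2-\eta})$. It returns guaranteed objective values for a convex approximation set, and each solution can then be recovered by one linear program. An algorithm with exponent $\gamma\ge(d+1)/2$ would decide a single convolution instance of length $N$ in time $\tilde O(N^{4\gamma/(d+3)})$. Hence, the exponent $(d+3)/2$ can only be lowered together with the exponent $2$ for that problem.

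**Keywords:** Multiobjective Optimization; Convex Approximation Sets; Knapsack Problem; Fine-Grained Complexity

## 1 Introduction

Selecting projects under a budget usually means trading several kinds of benefit against each other. The multiobjective knapsack problem is the basic model for such decisions. Its nondominated set can be exponentially large, so one looks for a small set of solutions of guaranteed quality. A *convex approximation set* provides this guarantee by containing a nearly optimal solution for every nonnegative weighting of the objectives.

Helfrich, Ruzika, and Thielen (2023) construct such sets by repeatedly calling an algorithm for the weighted sum scalarization, and they use the triobjective knapsack problem as a benchmark. Their running time bound contains the product of the number of calls and the cost of one call. Yet all calls concern the same items, and neighboring weight vectors give almost the same profits. It is therefore conceivable that the whole set costs little more than one call and the time to write the output.

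In this article, we determine which parts of this product can be saved. The items need not be scanned again for every call. However, the $\Theta(\varepsilon^{-(d-1)/2})$ weighted sum problems that matter can encode completely unrelated computations.

### 1.1 Related Literature

Convex approximation sets were introduced by Diakonikolas and Yannakakis (2008) as a relaxation of the approximation sets of Papadimitriou and Yannakakis (2000). The grid algorithm of Helfrich et al. (2022) makes $\varepsilon^{-(d-1)}$ weighted sum calls, up to factors polylogarithmic in $1/\varepsilon$ and the range of objective values. The adaptive algorithms of Helfrich et al. (2023) and Nemesch et al. (2025) are faster in experiments but have larger worst-case bounds. Nemesch et al. (2026) treat more general parametric problems. For classic approximation sets of knapsack problems, see Erlebach et al. (2002).

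For one objective, Chen et al. (2024) and Mao (2024) give approximation schemes with running time $\tilde O(n+\varepsilon^{-2})$. Cygan et al. (2019) and Künnemann et al. (2017) reduce $(\min,+)$-convolution to the knapsack problem, and Chen et al. (2026) study the opposite direction. Related fine-grained results concern several constraints (Bringmann et al., 2026) and Pareto sums in the plane (Gokaj et al., 2026). We know of no such result for convex approximation sets.

The exponent $(d-1)/2$ for approximating convex bodies is due to Dudley (1974) and Bronshtein and Ivanov (1975). Arya et al. (2017) compute $\varepsilon$-kernels and a data structure for approximate directional widths in time $O(n\log\frac1\varepsilon+\varepsilon^{-(d-1)/2-\eta})$. Our data structure adapts their recursive scheme so that it handles all prefixes of a sequence of points. The resulting exponent $(d+1)/2$ also appears in approximate halfspace range searching (da Fonseca and Mount, 2010).

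### 1.2 Our Contribution

Let $d\ge2$ and $\eta>0$ be fixed, and let $\nu$ be the largest number of items in a feasible solution. An *$\varepsilon$-convex front* lists guaranteed objective values for the members of a $(1+\varepsilon)$-convex approximation set (Definition 2.4). We prove three results.

1. **A direct-sum lower bound.** One front for an instance with $\nu\le3$ decides $\Theta(\varepsilon^{-(d-1)/2})$ arbitrary convolution decision instances of length $\Theta(1/\varepsilon)$ (Theorem 5.1). Running time $\tilde O(n+\varepsilon^{-\gamma})$ with $\gamma\ge(d+1)/2$ thus yields time $\tilde O(N^{4\gamma/(d+3)})$ for one such instance of length $N$ (Corollary 5.2).
2. **A faster algorithm.** For arbitrary instances, a randomized algorithm computes a front in time $\tilde O(n+\varepsilon^{-(d+3)/2-\eta})$. Obtaining all solutions explicitly costs an additional $\tilde O(\nu\,\varepsilon^{-(d-1)/2-\eta})$ (Theorem 4.4).
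3. **An equivalence.** For $\nu\le3$, the first reduction can be reversed with arbitrarily small loss in the exponent, for every $\gamma\ge(d+1)/2$ (Theorem 5.3).

For three objectives, the grid algorithm with the scheme of Chen et al. (2024) takes about $n\varepsilon^{-2}+\varepsilon^{-4}$ steps. We obtain a front in about $n+\varepsilon^{-3}$ steps.

None of the theorems assumes a complexity hypothesis. If the convolution problem requires time $N^{2-o(1)}$, the exponent $(d+3)/2$ is optimal. If it does not, the reductions remain valid and the equivalence still holds for $\nu\le3$, but we do not determine the exact exponent for general instances.

Section 2 fixes the notation, and Section 3 develops the geometric tools. Section 4 presents the algorithm, and Section 5 the lower bound and its converse. Two technical proofs are given in the appendices.

## 2 Preliminaries

Vectors are compared componentwise, $\|\cdot\|$ is the Euclidean norm, and $m:=d-1$.

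**Definition 2.1.** An instance of the *$d$-objective knapsack problem* consists of an integer capacity $W$ and $n$ items with integer sizes $1\le w_i\le W$ and profit vectors $p_i\in\mathbb Q^d_{\ge0}$. A set $x$ of items is *feasible* if $w(x):=\sum_{i\in x}w_i\le W$. Its image $f(x):=\sum_{i\in x}p_i$ is to be maximized. We write $X$ for the set of feasible solutions and put

$$\nu:=\max_{x\in X}|x|,\qquad h(\lambda):=\max_{x\in X}\lambda^\top f(x),\qquad \Lambda:=\{\lambda\in\mathbb R^d_{\ge0}:\|\lambda\|_1=1\}.$$

**Assumption 2.2.** We use a word RAM with words of $\Omega(\log(n/\varepsilon))$ bits, and each input number occupies $O(1)$ words. Constants may depend on $d$ and $\eta$, and $\tilde O$ hides factors polylogarithmic in the input length and $1/\varepsilon$. Algorithms may be randomized and must be correct with probability at least $2/3$.

A set $S\subseteq X$ is a *$(1+\varepsilon)$-convex approximation set* if, for each $x\in X$, some convex combination of images of members of $S$ is at least $f(x)/(1+\varepsilon)$.

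**Proposition 2.3** (Helfrich et al., 2023)**.** *A set $S\subseteq X$ is a $(1+\varepsilon)$-convex approximation set if and only if $\max_{x\in S}\lambda^\top f(x)\ge h(\lambda)/(1+\varepsilon)$ for all $\lambda\in\Lambda$.*

Writing down many large solutions is expensive by itself. We therefore also consider a shorter output.

**Definition 2.4.** A finite set $Y\subseteq\mathbb Q^d$ is an *$\varepsilon$-convex front* if every $y\in Y$ satisfies $y\le f(x)$ for some $x\in X$, and $\max_{y\in Y}\lambda^\top y\ge h(\lambda)/(1+\varepsilon)$ for all $\lambda\in\Lambda$.

The images of a $(1+\varepsilon)$-convex approximation set form a front. Conversely, choosing one suitable $x$ for each $y\in Y$ gives such a set. We use the following result as a subroutine.

**Theorem 2.5** (Chen et al., 2024)**.** *For one objective, a solution within a factor $1+\varepsilon$ of the optimum can be computed in time $\tilde O(n+\varepsilon^{-2})$.*

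Our reductions concern the following problem.

**Definition 2.6.** An instance of *Negative Triple* of length $L$ consists of three integer sequences $a^1,a^2,a^3$ indexed by $0,\dots,L-1$. It is a yes-instance if there are indices with $i_1+i_2+i_3=L-1$ and $a^1_{i_1}+a^2_{i_2}+a^3_{i_3}<0$.

This is the decision version of $(\min,+)$-convolution: it asks whether the convolution of $a^1$ and $a^2$ falls below a given sequence somewhere.

Finally, we normalize knapsack instances. An objective that is identically zero can be replaced by any nonzero one and reset afterwards. Using the greedy 2-approximation, we scale each objective so that its maximum lies in $[1/2,1]$. Then $h\ge1/(2d)$ on $\Lambda$. Hence, after adjusting $\varepsilon$ by a constant factor, an additive error of $O(\varepsilon)$ suffices.

We may assume that $\varepsilon\le1/4$ is a power of two. We round all profits down to multiples of a power of two in $[\varepsilon/(2n),\varepsilon/n]$, which changes objective values by at most $\varepsilon$, and we delete items with profit vector zero. From now on, an instance is called *normalized* if all its objective values are at most $1$ and its profits are binary numbers with $O(\log(n/\varepsilon))$ bits.

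## 3 Foundations

We first show how to choose the weight vectors. We then build a data structure that finds good items for a weight vector without scanning the instance.

### 3.1 Choosing the Weight Vectors

The following is an algorithmic form of the construction of Dudley and of Bronshtein and Ivanov.

**Proposition 3.1.** *Consider a normalized instance and an oracle that returns, for $\lambda\in\Lambda$, a solution $x$ and its image with $\lambda^\top f(x)\ge h(\lambda)-\varepsilon$. Using $O(\varepsilon^{-m/2})$ mutually independent searches of $O(\log\frac1\varepsilon)$ calls each, one can find $S\subseteq X$ with $\max_{x\in S}\lambda^\top f(x)\ge h(\lambda)-O(\varepsilon)$ on $\Lambda$. The additional time per call is $\tilde O(1)$.*

*Proof.* By dropping the last coordinate, identify $\Lambda$ with a simplex $\Delta\subseteq\mathbb R^m$. Then $\lambda^\top f(x)$ becomes an affine function $\ell_x$ with gradient in $[-1,1]^m$. Take a grid of $O(\varepsilon^{-m/2})$ points in $[-1,2]^m$ that comes within distance $\sqrt\varepsilon$ of every point of this cube.

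The search for a grid point $z$ starts with $P=\Delta$ and repeats the following step while $\operatorname{vol}P\ge\varepsilon^m\operatorname{vol}\Delta$. Call the oracle at the centroid $v$ of $P$ and add the answer $x$ to $S$. Put $q(u):=\ell_x(u)+\frac12\|u-z\|^2$, and remove from $P$ all $u$ with $\nabla q(v)^\top(u-v)\ge0$.

A halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum, 1960). So each step removes a quarter of the volume, even if $v$ is rounded down to $O(\log\frac1\varepsilon)$ bits. This gives the bounds on calls and time.

For correctness, let $\hat h:=\max_{x\in S}\ell_x$. For $g\in\{h,\hat h\}$, the function

$$Mg(z):=\min_{u\in\Delta}\ g(u)+\tfrac12\|u-z\|^2$$

is convex on $\mathbb R^m$ and has a 1-Lipschitz gradient (Moreau, 1965). Put $D:=Mh-M\hat h\ge0$.

Each point $u$ removed in the search for $z$ satisfies

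$$\hat h(u)+\tfrac12\|u-z\|^2\ge q(u)\ge q(v)\ge Mh(z)-\varepsilon .$$

Let $\hat u$ attain $M\hat h(z)$. By comparison of volumes, $(1-\varepsilon)\hat u+\varepsilon\Delta$ contains a removed point. The left-hand side above is $O(1)$-Lipschitz on $\Delta$, so $D(z)=O(\varepsilon)$ at every grid point.

For all $z,z'$, we have $D(z')\le D(z)+\nabla D(z)^\top(z'-z)+\frac12\|z'-z\|^2$. The choice $z'=z-\nabla D(z)$ gives $\|\nabla D(z)\|^2\le2D(z)$. Thus $D(z')\le2D(z)+\|z'-z\|^2$, and $D=O(\varepsilon)$ on the whole cube.

Now let $u\in\Delta$, and let $a$ be the gradient of $\ell_x$ for a solution $x$ that is optimal at $u$. Since $h\ge\ell_x$, completing the square gives $Mh(u+a)\ge h(u)+\frac12\|a\|^2$. Also, $M\hat h(u+a)\le\hat h(u)+\frac12\|a\|^2$. Therefore $h(u)-\hat h(u)\le D(u+a)=O(\varepsilon)$. ∎

### 3.2 Patches

Let $B$ be the closed unit ball in $\mathbb R^m$.

**Definition 3.2.** A *patch* $(c,A,\varphi)$ consists of a point $c$, an invertible matrix $A$ with $c+2AB\subseteq2B$, and an affine function $\varphi$, all rational. Given functions $g_t$ on $\mathbb R^m$, the patch *$\delta$-covers* the pair $(v,t)$ if

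$$v\in c+AB,\qquad g_t\le\varphi\ \text{ on } c+2AB,\qquad g_t(v)\ge\varphi(v)-\delta .$$

The doubled ellipsoid is needed for the following reason.

**Observation 3.3.** *If $z\mapsto\alpha^\top z+\beta$ is nonpositive on $2B$ and at least $-\delta$ somewhere in $B$, then $\|\alpha\|\le\delta$ and $|\beta|\le2\delta$.*

Indeed, $2\|\alpha\|+\beta\le0$ and $\|\alpha\|+\beta\ge-\delta$.

The next lemma shows that the number of patches needed for a monotone sequence does not depend on its length. It is proved in Appendix A.

**Lemma 3.4.** *Let $0<\delta\le1/2$, and let $g_1\ge\dots\ge g_T$ be convex 2-Lipschitz functions on $\mathbb R^m$ with $|g_t|\le5$ on $B$. Then $O(\delta^{-\kappa}\log\frac1\delta)$ patches suffice to $\delta$-cover all pairs in $B\times\{1,\dots,T\}$, where $\kappa=m/2+1$. If $T=1$, this holds with $\kappa=m/2$.*

A *ranked family* consists of affine functions $\ell_i(u)=a_i^\top u+b_i$ with $a_i\in B$, $|b_i|\le1$, and integer ranks $t_i$. For $t$ not below the least rank, put

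$$F_t(u):=\max_{i:\,t_i\le t}\ell_i(u),\qquad F_t^*(a):=\max_{u\in B}\ a^\top u-F_t(u).$$

In the rest of this section, $\kappa=m/2+1$. If all ranks are equal, every statement also holds with $\kappa=m/2$.

**Lemma 3.5.** *Fix a rational constant $0<\delta\le1/2$, and let $(g_t)$ be either $(F_t)$ or $(F_t^*)$. With a linear number of arithmetic operations, one can find at most $C\delta^{-\kappa}\log\frac1\delta$ patches, where $C$ depends only on $m$. Afterwards, for any $v\in B$ and any $t$, a patch that $\delta$-covers $(v,t)$ can be selected with $O(1)$ operations.*

*Proof.* Round the coefficients to a fixed finite grid such that each $\ell_i$ changes by at most $\delta/3$ on $2B$. The resulting functions $\tilde g_t$ differ from $g_t$ by at most $\delta/3$ on $2B$. They satisfy the hypotheses of Lemma 3.4, possibly in reverse order.

The sequence of distinct $\tilde g_t$ depends only on which rounded functions occur and on the order of their least ranks. There are only finitely many cases, and one pass over the family identifies the right one. For each case, the algorithm stores a $(\delta/3)$-cover in a fixed table. The table also records which patches satisfy $\tilde g_t\le\varphi$ on $c+2AB$.

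Given $(v,t)$, select among these patches one with $v\in c+AB$ and minimal $\varphi(v)$. It $(\delta/3)$-covers $(v,t)$ for $\tilde g_t$. With $\varphi$ raised by $\delta/3$, it $\delta$-covers $(v,t)$ for $g_t$. ∎

We now fix $\delta<1/4$ so small that this number of patches is at most $K:=(4\delta)^{-\kappa-\eta}$.

### 3.3 Searching in Ranked Families

A subfamily is an *$\varepsilon$-kernel* if, for every index $i$ and every $u\in B$, it contains some $\ell_j$ with $t_j\le t_i$ and $\ell_j(u)\ge\ell_i(u)-\varepsilon$.

**Lemma 3.6.** *For a ranked family of $n$ functions, an $\varepsilon$-kernel of cardinality $O(\varepsilon^{-\kappa-\eta})$ can be computed in time $\tilde O(n)$.*

*Proof.* If $\varepsilon\ge4$, return one function of least rank. Otherwise, apply Lemma 3.5 to $(F_t^*)$ and assign each $i$ to a patch that $\delta$-covers $(a_i,t_i)$.

Consider a patch $(c,A,\varphi)$ with $\varphi(a)=u_0^\top a+\beta_0$. For each $i$ assigned to it, put

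$$a_i':=A^{-1}(a_i-c)\in B,\qquad b_i':=(b_i+\varphi(a_i))/\delta ,$$

and discard $i$ unless $0\le b_i'\le1$. The remaining coefficients define a ranked family $(\ell_i')$ with

$$\ell_i(u)=\delta\,\ell_i'(u')+c^\top(u-u_0)-\beta_0,\qquad u':=A^\top(u-u_0)/\delta. \tag{1}$$

Recursively compute an $(\varepsilon/\delta)$-kernel for each patch, and return all original functions whose indices are selected.

It suffices to verify the kernel property when $\ell_i(u)=F_{t_i}(u)$. In this case $F^*_{t_i}(a_i)=-b_i$, so $i$ is not discarded. Consider the affine function

$$z\mapsto(c+Az)^\top u-F_{t_i}(u)-\varphi(c+Az).$$

On $2B$, it is at most $(F^*_{t_i}-\varphi)(c+Az)\le0$. At $z=a_i'$, it equals $-\delta b_i'\ge-\delta$. Observation 3.3 gives $u'\in B$. Hence the recursive kernel contains some $j$ with $t_j\le t_i$ and $\ell_j'(u')\ge\ell_i'(u')-\varepsilon/\delta$, and (1) proves the claim.

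The recursion has depth $\lceil\log_{1/\delta}(4/\varepsilon)\rceil$ and branches into at most $K\le\delta^{-\kappa-\eta}$ disjoint families. Each level lengthens the numbers by $O(1)$ bits. Both bounds follow. ∎

**Proposition 3.7.** *Vectors $v_1,\dots,v_n\in[0,1]^d$ with ranks $t_i$ can be preprocessed deterministically in time $\tilde O(n+\varepsilon^{-\kappa-\eta})$ for the following queries. Given $\lambda\in\Lambda$ and a rank $t$, an index $j$ with*

$$t_j\le t\qquad\text{and}\qquad\lambda^\top v_j\ge\max_{i:\,t_i\le t}\lambda^\top v_i-\varepsilon$$

*is returned in time $\tilde O(1)$.*

*Proof.* As functions of $u=(\lambda_1,\dots,\lambda_m)\in B$, the expressions $\lambda^\top v_i/d$ form a ranked family. It therefore suffices to answer queries $(u,t)$ for ranked families.

If $\varepsilon\ge4$, store one function of least rank. Otherwise, replace the family by an $(\varepsilon/2)$-kernel and apply Lemma 3.5 to its sequence $(F_t)$. For each patch, form the functions

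$$z\mapsto(\ell_i-\varphi)(c+Az)/(2\delta)$$

and keep those whose coefficients meet the bounds of a ranked family. Preprocess them recursively with accuracy $\varepsilon/(4\delta)$.

A query $(u,t)$ is passed to a patch that $\delta$-covers it, where it becomes the query $(A^{-1}(u-c),t)$. By Observation 3.3, a function attaining $F_t(u)$ has been kept there. The total error is thus at most $\varepsilon/2+2\delta\cdot\varepsilon/(4\delta)=\varepsilon$. The query visits $O(\log\frac1\varepsilon)$ nodes.

At depth $k\ge1$, there are at most $K^k$ nodes, each with accuracy $\varepsilon_k=\varepsilon(4\delta)^{-k}$. Each receives $O(\varepsilon_k^{-\kappa-\eta})$ functions from the kernel of its parent. Every level below the root therefore takes time $\tilde O(\varepsilon^{-\kappa-\eta})$, and the root takes time $\tilde O(n)$. ∎

## 4 A Convex Approximation Algorithm for the Knapsack Problem

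Consider a normalized instance. For each weight vector, we extract a short list of items that contains a nearly optimal solution.

For $s\in\{2\varepsilon,4\varepsilon,\dots,1\}$, let the class $I_s$ consist of the items with $s/2<\|p_i\|_\infty\le s$. The remaining items form the class $I_0$. Since $\sum_{i\in x}\|p_i\|_\infty\le d$ for $x\in X$, a feasible solution contains at most $k_s:=\min\{\nu,2d/s\}$ items of $I_s$ for $s>0$. Put $k_0:=2\nu+1$.

Given $\lambda\in\Lambda$, an item $j$ is a *substitute* for an item $i$ of the same class $I_s$ if

- $s>0$, $w_j\le w_i$, and $\lambda^\top p_j\ge\lambda^\top p_i-\varepsilon s$, or
- $s=0$ and $\lambda^\top p_j/w_j\ge(1-\varepsilon)\lambda^\top p_i/w_i$.

In particular, each item is a substitute for itself.

**Lemma 4.1.** *A set $J\subseteq I_s$ can be preprocessed so that, for any $\lambda\in\Lambda$, one can list a subset of $J$ that contains a substitute for every item of $J$. For $s>0$, preprocessing takes time $\tilde O(|J|+\varepsilon^{-m/2-1-\eta})$ and listing takes time $\tilde O(1/\varepsilon)$. For $s=0$, the bounds are $\tilde O(|J|+\varepsilon^{-m/2-\eta})$ and $\tilde O(1)$.*

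*Proof.* Let $s>0$. Apply Proposition 3.7 with accuracy $\varepsilon/2$ to the vectors $v_i=p_i/s$ with ranks $w_i$. For each multiple $\tau\in[-\varepsilon,1]$ of $\varepsilon/2$, call a rank *good* if its query returns a vector of value at least $\tau$. If the largest rank is good, bisection finds a good rank $t$ that is either the least rank or has a predecessor that is not good. List the answer for $t$.

Given $i\in J$, choose $\tau$ with $\lambda^\top v_i-\varepsilon<\tau\le\lambda^\top v_i-\varepsilon/2$. All ranks from $w_i$ on are good, so $t\le w_i$. The listed item is therefore a substitute for $i$.

Let $s=0$. Scale the coordinates of the vectors $p_i/w_i$ so that each coordinate that does not vanish on $J$ has maximum $1$. Rescale $\lambda$ inversely, set its entries for vanishing coordinates to zero, and normalize it. If it has become zero, any item will do. Otherwise, the maximum weighted sum is at least $1/d$. A single query with equal ranks and accuracy $\varepsilon/d$ then returns a substitute for all items. ∎

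A solution may need many distinct substitutes. We obtain them from random partitions, as in color coding (Alon et al., 1995; Bringmann, 2017).

**Proposition 4.2.** *Let $\chi:=\nu+\varepsilon^{-1}\min\{\nu,\varepsilon^{-1}\}$. After preprocessing in time $\tilde O(n+\chi\varepsilon^{-m/2-\eta})$, one can list, for any $\lambda\in\Lambda$, a set $C(\lambda)$ of items in time $\tilde O(\chi)$. With probability at least $9/10$, simultaneously for all $\lambda$, some feasible $x\subseteq C(\lambda)$ satisfies $\lambda^\top f(x)\ge h(\lambda)-O(\varepsilon)$.*

*Proof.* For each class $I_s$, with $k=k_s$, distribute the items independently and uniformly among $8k$ groups. Repeat this $O(\log n)$ times. Apply Lemma 4.1 to every group, and let $C(\lambda)$ be the union of all lists. This gives the time bounds.

We claim that, with probability at least $9/10$, the following holds for all $\lambda$ and all $i\in I_s$:

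$$i\in C(\lambda),\quad\text{or } C(\lambda)\text{ contains } k_s \text{ distinct substitutes of substitutes of } i. \tag{2}$$

Let $Q$ be the set of substitutes for $i$, and consider one partition. If $|Q|\le2k$, then with probability at least $3/4$, item $i$ is the only member of $Q$ in its group. In that case it must be listed.

If $|Q|>2k$, fix $2k$ members of $Q$. Each shares its group with another of them with probability at most $1/4$. By Markov's inequality, they occupy at least $k$ groups with probability at least $1/2$. The lists of these groups supply the required items.

These events depend only on the partition and the pair $(i,Q)$. For each $i$, the set $Q$ is determined by at most $n$ linear inequalities in $\lambda$, so there are $O(n^d)$ pairs. A union bound proves the claim.

Now start from a solution that is optimal for $\lambda$. For $s>0$, replace its items in $I_s\setminus C(\lambda)$ one at a time. The current solution has at most $k_s$ items in $I_s$, one of which is outside $C(\lambda)$. Hence one of the items provided by (2) is unused. Replacing $i$ by this item preserves feasibility and loses at most $2\varepsilon s\le4\varepsilon\|p_i\|_\infty$. The total loss is at most $4d\varepsilon$.

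Let $Z\subseteq I_0$ be the set of items of the solution that are still outside $C(\lambda)$. If $Z\neq\emptyset$, let $e:=\max_{i\in Z}\lambda^\top p_i/w_i$. By (2), the set $C(\lambda)\cap I_0$ contains $\nu+1$ unused items with ratio at least $(1-2\varepsilon)e$. Their total size exceeds $W$.

Remove $Z$, and insert these items until the next one would make the inserted size exceed $w(Z)$. Including that next item, the inserted profit would be at least $(1-2\varepsilon)e\,w(Z)\ge(1-2\varepsilon)\lambda^\top f(Z)$. The item itself has profit at most $\varepsilon$, so this step loses at most $3\varepsilon$. ∎

To remove the dependence on $\nu$, we use importance sampling, as in the approximation of zonoids (Bourgain et al., 1989). Let $\mu:=\varepsilon^2/(C_0\log(n/\varepsilon))$ for a sufficiently large constant $C_0$, and call an item *tiny* if $\|p_i\|_\infty<\mu$. For a tiny item, let $r_i$ be the power of two with $\mu\le r_i\|p_i\|_\infty<2\mu$.

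The *sampled instance* keeps each tiny item independently with probability $1/r_i$ and multiplies its size and profits by $r_i$. All other items remain unchanged. We write $f'$ and $h'$ for this instance. The following lemma is proved in Appendix B.

**Lemma 4.3.** *With probability at least $9/10$, both of the following hold.*

1. *$h'\ge h-4\varepsilon$ on $\Lambda$.*
2. *For each feasible solution $x'$ of the sampled instance, there is $x\in X$ with $f(x)\ge f'(x')-4\varepsilon\mathbf 1$. It is obtained by rounding down a basic solution of a linear program with $d+1$ constraints and variables in $[0,1]$.*

Algorithm 1 combines these steps.

> **Algorithm 1.**
> 1. Normalize the instance.
> 2. If only a front is required, pass to the sampled instance, delete items larger than $W$, and halve all profits.
> 3. Preprocess the instance as in Proposition 4.2.
> 4. Compute $S$ as in Proposition 3.1. Answer each call for $\lambda$ by applying Theorem 2.5 to the items in $C(\lambda)$ with profits $\lambda^\top p_i$.
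> 5. If Step 2 was skipped, return $S$. Otherwise, return $\{f'(x')-4\varepsilon\mathbf1:x'\in S\}$ in the original scale.

**Theorem 4.4.** *For fixed $d\ge2$ and $\eta>0$, Algorithm 1 computes with probability at least $2/3$*

1. *a $(1+\varepsilon)$-convex approximation set in time $\tilde O\big(n+(\nu+\varepsilon^{-2})\,\varepsilon^{-(d-1)/2-\eta}\big)$, or*
2. *an $\varepsilon$-convex front in time $\tilde O\big(n+\varepsilon^{-(d+3)/2-\eta}\big)$.*

*The output has $O(\varepsilon^{-(d-1)/2}\log\frac1\varepsilon)$ elements. In the second case, a solution for any chosen element can be recovered by solving one linear program.*

*Proof.* By Proposition 4.2 and Theorem 2.5, each call in Step 4 has additive error $O(\varepsilon)$ and takes time $\tilde O(\chi+\varepsilon^{-2})$. Since $\chi\le\nu+\varepsilon^{-2}$, Propositions 3.1 and 2.3 give the first statement.

For the second, Lemma 4.3 gives $f'\le(1+4\varepsilon)\mathbf 1\le2\cdot\mathbf 1$ on feasible solutions. Thus Step 2 produces a normalized instance. Every item of the sampled instance has a profit of at least $\mu$ in some objective, so its feasible solutions have at most $2d/\mu=\tilde O(\varepsilon^{-2})$ items. This gives the running time. The two parts of Lemma 4.3 give the two properties of a front and the recovery of solutions. ∎

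## 5 A Direct-Sum Lower Bound

We now place many instances of Negative Triple into one knapsack instance. As in reductions for one objective (Cygan et al., 2019; Bringmann and Nakos, 2021), the input is stored in the low-order digits of the item sizes. To keep the instances apart, we attach them to different lattice points of a paraboloid. Any solution that mixes instances then loses profit.

A *batch of length $L$* consists of $\lceil\sqrt L\,\rceil^{d-1}$ arbitrary instances of Negative Triple of length $L$. Deciding a batch means giving the answer for each of them.

**Theorem 5.1.** *From a batch of length $L$, one can construct in linear time a $d$-objective knapsack instance with $O(L^{(d+1)/2})$ items and $\nu\le3$ with the following property. For $\varepsilon=1/(60dL)$, the batch can be decided by one pass over any $\varepsilon$-convex front.*

*Proof.* Index the instances by $g\in\Gamma:=\{0,\dots,\lceil\sqrt L\,\rceil-1\}^m$, so that $\|g\|^2\le mL$. Write their entries as $a^{g,j}_i$, and let $U\ge1$ bound the absolute values of all entries. Put

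$$H:=3dL,\qquad(\beta_1,\beta_2,\beta_3):=(5,6,8),\qquad T:=19H+L-1,\qquad W:=3UT-1.$$

For each entry $a_i^{g,j}$, create an item with

$$\text{level }\ \sigma:=\beta_jH+i,\qquad\text{size }\ 3U\sigma+a^{g,j}_i,\qquad\text{profit vector }\ \big(g,\ \sigma-\|g\|^2\big).$$

All sizes lie between $1$ and $W$, and all profits are nonnegative. Let $\sigma(x)$ denote the total level of a set $x$.

Any four items have total size at least $60UH-4U>W$, so $\nu\le3$. The size of a set $x$ of at most three items differs from $3U\sigma(x)$ by at most $3U$. Hence feasibility implies $\sigma(x)\le T$. If $\sigma(x)=T$, then $x$ is feasible exactly if its entries have a negative sum.

The indices of at most three items sum to less than $H$. Moreover, $5+6+8$ is the only way to write $19$ as a sum of at most three of the numbers $\beta_j$, with repetitions allowed. Thus $\sigma(x)=T$ holds exactly if $x$ contains one item for each $j$ and their indices sum to $L-1$.

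For $q\in\Gamma$, use the weight vector $\lambda^q:=(2q,1)$. Let $g(e)$ denote the instance of item $e$. Every feasible $x$ satisfies

$$(\lambda^q)^\top f(x)=\sigma(x)+|x|\,\|q\|^2-\sum_{e\in x}\|g(e)-q\|^2\ \le\ T+3\|q\|^2=:T_q .$$

Equality holds exactly if $x$ is a negative triple of instance $q$. Otherwise, by integrality, the value is at most $T_q-1$.

Let $Y$ be an $\varepsilon$-convex front. Since $T_q\le20H=1/\varepsilon$, we have $T_q/(1+\varepsilon)>T_q-1$. Therefore instance $q$ is a yes-instance if and only if some $y\in Y$ satisfies

$$(\lambda^q)^\top y>T_q-1. \tag{3}$$

A given $y$ satisfies (3) for at most one $q$, because a feasible $x$ with $f(x)\ge y$ must then belong entirely to instance $q$. So it suffices to test a maximizer $q$ of $(\lambda^q)^\top y-T_q$. It is found by rounding each of $y_1/3,\dots,y_m/3$ to the nearest admissible integer. ∎

The block decomposition used by Cygan et al. (2019) turns this into a statement about a single long instance.

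**Corollary 5.2.** *Let $\gamma\ge(d+1)/2$. Suppose that $\varepsilon$-convex fronts of instances with $\nu\le3$ can be computed in time $\tilde O(n+\varepsilon^{-\gamma})$. Then Negative Triple of length $N$ can be decided in time $\tilde O(N^{4\gamma/(d+3)})$. In particular, this is truly subquadratic if $\gamma<(d+3)/2$.*

*Proof.* For even $L$, split the first two sequences into blocks of length $L/2$. For a pair of blocks, the relevant entries of the third sequence lie in an interval of length at most $L$. After shifting the indices and padding with large entries, each pair becomes an instance of length $L$. The original instance is a yes-instance exactly if one of these is.

For a suitable $L=\Theta(N^{4/(d+3)})$, the $\lceil2N/L\rceil^2$ instances fit into one batch. By Theorem 5.1, it is decided in time $\tilde O(L^{(d+1)/2}+L^\gamma)=\tilde O(L^\gamma)$. ∎

On the instances used for the lower bound, batches describe the running time exponent exactly.

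**Theorem 5.3.** *For $d\ge2$ and $\gamma\ge(d+1)/2$, the following are equivalent.*

1. *For every $\eta>0$, batches of length $L$ can be decided in time $\tilde O(L^{\gamma+\eta})$.*
2. *For every $\eta>0$, $(1+\varepsilon)$-convex approximation sets of $d$-objective knapsack instances with $\nu\le3$ can be computed in time $\tilde O(n+\varepsilon^{-\gamma-\eta})$.*

*Proof.* The second statement implies the first by Theorem 5.1.

For the converse, run Algorithm 1 without Step 2. Since $\chi=O(1/\varepsilon)$, everything except the applications of Theorem 2.5 takes time $\tilde O(n+\varepsilon^{-(d+1)/2-\eta})$. We replace each such application as follows.

Give each item $e\in C(\lambda)$ the integer profit $\lfloor\lambda^\top p_e/\varepsilon\rfloor$. This loses at most $3\varepsilon$ per solution. Color the items randomly with three colors. A fixed best solution has distinct colors with probability at least $2/9$.

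Set $a^j_0:=0$. For $i\ge1$, let $a_i^j$ be the least size of an item of color $j$ with integer profit at least $i$, or $W+1$ if there is none. Then subtract $W+1$ from all entries of $a^3$. For $0\le P\le1/\varepsilon$, the first $P+1$ entries of the three sequences form a yes-instance exactly if some feasible solution with distinct colors has integer profit at least $P$.

Bisection finds the largest such $P$. Further bisections, which overwrite parts of the sequences with large entries, find the three indices and hence the solution. All these instances can be padded to length $L=1/\varepsilon+1$ by appending large entries to $a^1,a^2$ and prepending them to $a^3$. With $O(\log\frac1\varepsilon)$ colorings per call, all calls are answered within error $O(\varepsilon)$ with probability at least $9/10$.

The $O(\varepsilon^{-m/2})$ searches of Proposition 3.1 do not depend on each other. Running them in lockstep groups all decision instances into $\tilde O(1)$ batches of length $L$. Repetition and majority vote reduce the total error probability of the batch algorithm to $1/10$. The running time is $\tilde O(n+\varepsilon^{-\gamma-\eta})$. ∎

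## 6 Conclusion

For the multiobjective knapsack problem, the items can be processed once for all weight vectors, and about $\varepsilon^{-(d-1)/2}$ small weighted sum problems then suffice to obtain a front. Theorem 5.1 shows that these problems can be as unrelated as separate inputs. Any further saving between the calls must therefore also work for a batch of arbitrary convolution instances.

We have proved the converse only for instances with at most three items per solution. For general instances, the preprocessing and the item lists of Algorithm 1 already take about $\varepsilon^{-(d+3)/2}$ steps, so a faster single-objective scheme alone does not improve Theorem 4.4. Whether this overhead can be reduced remains open. In addition, the tables in Lemma 3.5 make the constants very large, and we make no claim about practical running times.

## Appendix A: Proof of Lemma 3.4

Put $\theta:=\delta/(2m+6)$ and $G_t:=g_t+\frac12\|\cdot\|^2$. We use the centered sections of Caffarelli (1992). They play the role that Macbeath regions play in the work of Arya et al. (2017).

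**Sections.** Fix $(v,t)$ with $v\in B$, and consider

$$s\mapsto\int_{\mathbb R^m}\big(G_t(v)+\theta+s^\top(u-v)-G_t(u)\big)_+\,du .$$

This function is finite and differentiable because $G_t$ is strongly convex. It tends to infinity with $\|s\|$, so it has a minimizer $s$. Put $\ell(u):=G_t(v)+\theta+s^\top(u-v)$ and $\psi:=G_t-\ell$. The vanishing of the gradient says that $v$ is the centroid of the convex body $\Sigma:=\{\psi\le0\}$.

For any convex body $\Sigma\subseteq\mathbb R^m$ with centroid $v$, there is an ellipsoid $E$ centered at the origin with

$$v+E\subseteq\Sigma\subseteq v+mE$$

(Kannan et al., 1995, Theorem 4.1). We record three consequences.

(a) *We have $\psi\ge-(m+1)\theta$ everywhere.* For $u\in\Sigma$, the point $u':=v-(u-v)/m$ also lies in $\Sigma$. Since $v=(u+mu')/(m+1)$, convexity gives $-\theta=\psi(v)\le\psi(u)/(m+1)$.

(b) *If $\psi(u)\le(m+3)\theta$, then $u\in v+m(m+4)E$.* This follows from convexity along rays from $v$, because $\psi(v)=-\theta$ and $\psi\ge0$ on the boundary of $v+mE$.

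(c) *We have $\|s\|=O(1)$ and $\Omega(\theta)B\subseteq E\subseteq\sqrt{2\theta}\,B$.* For $s\ne0$, the first bound follows from (a) at $u=v+s/\|s\|$. Thus $\psi$ is $O(1)$-Lipschitz on $v+B$, which gives the inner inclusion. For $e\in E$, strong convexity gives $0\ge\psi(v+e)+\psi(v-e)\ge-2\theta+\|e\|^2$, which is the outer inclusion.

**Greedy selection.** We select pairs $(v_k,t_k)$, $k=1,2,\dots$, and denote their data by $s_k,\ell_k,\psi_k,E_k$. Pair $k$ *serves* $(v,t)$ if

$$t_k\le t,\qquad v\in v_k+\tfrac13E_k,\qquad G_t(v)\ge\ell_k(v)-(2m+4)\theta .$$

For $t=1,\dots,T$ in turn, select unserved pairs $(v,t)$ with $v\in B$ as long as there are any. We bound the number of selections, which also proves termination.

By (c), the volumes of the $E_k$ fall into $O(\log\frac1\theta)$ classes, within each of which they differ by a factor of at most $2$. Say that $j$ *conflicts* with $k$ if $j<k$, both are in the same class, and $G_{t_j}(v_j)\le\ell_k(v_j)$.

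**Only $O(1)$ indices conflict with a given $k$.** Let $j$ be such an index. On $v_j+E_j$, monotonicity and (a) give

$$\ell_j\ge G_{t_j}\ge G_{t_k}\ge\ell_k-(m+1)\theta .$$

At the center $v_j$, we have $\ell_j-\ell_k\le\theta$. Since $\ell_j-\ell_k$ is affine and the ellipsoid is symmetric,

$$\psi_k\le\ell_j-\ell_k\le(m+3)\theta\quad\text{on } v_j+E_j. \tag{4}$$

By (b), $v_j+E_j\subseteq v_k+m(m+4)E_k$, and thus $E_j\subseteq m(m+4)E_k$. In coordinates in which $E_k$ is the unit ball, the semiaxes of $E_j$ are bounded above and have product at least $1/2$. Hence $E_j\supseteq c_0E_k$ for a constant $c_0>0$.

Suppose that $j<j'$ both conflict with $k$ and that $v_{j'}\in v_j+\frac13E_j$. By (a) and (4),

$$G_{t_{j'}}(v_{j'})\ge G_{t_k}(v_{j'})\ge\ell_k(v_{j'})-(m+1)\theta\ge\ell_j(v_{j'})-(2m+4)\theta .$$

Then $j$ serves $(v_{j'},t_{j'})$, which contradicts the selection of that pair. So the conflicting points are $(c_0/3)$-separated in the norm with unit ball $E_k$. They lie in $v_k+m(m+4)E_k$, and their number is $O(1)$.

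**Counting.** Greedily color the indices with $O(1)$ colors so that conflicting indices receive different colors. By (c), the points $v_k+s_k$ are bounded. Assign each of them to a point within distance $\sqrt\theta$ in a bounded grid of $O(\theta^{-m/2})$ points. Grouping the indices by class, color, and grid point gives $O(\theta^{-m/2}\log\frac1\theta)$ groups.

In a group with grid point $z$, let $\pi_k:=G_{t_k}(v_k)+\frac12\|v_k-z\|^2$. For any two members $j,k$,

$$\begin{aligned}\pi_j-\pi_k&=G_{t_j}(v_j)-\ell_k(v_j)+\theta+(v_k+s_k-z)^\top(v_j-v_k)+\tfrac12\|v_j-v_k\|^2\\&\ge G_{t_j}(v_j)-\ell_k(v_j)+\theta/2 .\end{aligned}\tag{5}$$

For $j<k$, there is no conflict, so $\pi_j-\pi_k>\theta/2$. Since $|\pi_k|=O(1)$, each group has $O(1/\theta)$ members. If $T=1$, then (a) and (5) also give $|\pi_j-\pi_k|\le(m+1)\theta$ for all members, so each group has $O(1)$ members. This proves both counts.

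**Patches.** Put $\varphi_k(u):=\ell_k(u)-v_k^\top u+\frac12\|v_k\|^2$. Then

$$g_t(u)-\varphi_k(u)=G_t(u)-\ell_k(u)-\tfrac12\|u-v_k\|^2 .$$

If $k$ serves $(v,t)$, it follows that $g_t\le\varphi_k$ on $v_k+E_k$. By (c), also $g_t(v)\ge\varphi_k(v)-(2m+5)\theta$.

By approximating $v_k+\frac25E_k$, choose rational $c,A$ with $v_k+\frac13E_k\subseteq c+AB$ and $c+2AB\subseteq v_k+E_k\subseteq2B$. Choose a rational affine function $\varphi$ with $\varphi_k\le\varphi\le\varphi_k+\theta$ on $2B$. This patch $\delta$-covers every pair served by $k$. ∎

## Appendix B: Proof of Lemma 4.3

For $\lambda\in\Lambda$ and $\tau\ge0$, put

$$R(\lambda,\tau):=\sum_{i\text{ tiny}}(\lambda^\top p_i-\tau w_i)_+ .$$

Define $R'$ in the same way from the sampled copies of the tiny items. Then $R'(\lambda,\tau)$ is a sum of independent variables in $[0,2\mu]$ with mean $R(\lambda,\tau)$. By Bernstein's inequality, $|R'-R|\le\frac\varepsilon4(1+R)$ fails at a fixed point with probability at most $2\exp(-\Omega(\varepsilon^2/\mu))$.

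Take an $\varepsilon/(8n)$-net of $\Lambda$ in the 1-norm. For each net point, choose $O(n/\varepsilon)$ values of $\tau$, starting at $0$ and ending where $R$ vanishes, such that consecutive values of $R$ differ by at most $\varepsilon/8$. For large $C_0$, the estimate holds at all these points with probability at least $9/10$. Both functions are nonnegative, nonincreasing in $\tau$, and $n$-Lipschitz in $\lambda$, and $R'$ vanishes wherever $R$ does. Hence

$$|R'-R|\le\varepsilon(1+R)\quad\text{everywhere.} \tag{6}$$

For $0\le c\le W$, let $\zeta(\lambda,c)$ be the optimum of the fractional knapsack problem on the tiny items with capacity $c$. Define $\zeta'$ likewise for their sampled copies. Linear programming duality gives $\zeta(\lambda,c)=\min_{\tau\ge0}(\tau c+R(\lambda,\tau))$, and similarly for $\zeta'$. Since $\zeta\le1+\mu\le2$, estimate (6) yields

$$|\zeta'-\zeta|\le\varepsilon(1+\zeta)\le3\varepsilon. \tag{7}$$

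For the first statement, take a solution that is optimal for $\lambda$ and keep its items that are not tiny. Fill the remaining capacity $c$ greedily with sampled copies. They contribute at least $\zeta'(\lambda,c)-2\mu\ge\zeta(\lambda,c)-4\varepsilon$.

For the second, keep the items of $x'$ that are not sampled copies, and let $c$ be the remaining capacity. Let $y$ be the total profit vector of the copies in $x'$. By (7), $\lambda^\top(y-3\varepsilon\mathbf1)\le\zeta(\lambda,c)$ for all $\lambda\in\Lambda$. By the separation theorem, the system

$$\sum_{i\text{ tiny}}\xi_ip_i\ge y-3\varepsilon\mathbf1,\qquad\sum_{i\text{ tiny}}\xi_iw_i\le c,\qquad0\le\xi_i\le1$$

is feasible. A basic solution has at most $d+1$ fractional entries. Rounding them down loses at most $(d+1)\mu\le\varepsilon$ in each objective. Together with the kept items, this gives the required solution $x$. ∎
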